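# Differential Privacy for Nonlinear Network Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** One node's label can enter the published statistics of thousands of cells. For connectedness indices, Rutter, Liu and Rahimian (2026) avoid the resulting composition cost by randomizing the labels first, and they ask about diffusion and multi-hop exposure indices. We study this question under edge-adjacent differential privacy, with error averaged across cells. We consider cell averages of arbitrary Lipschitz functions of a short random walk through an $n$-node labeled network. Let $\tau$ bound the influence of one label or edge on a cell, and let each label consist of $D$ binary attributes. For connectedness, randomizing the labels gives error $O(\sqrt\tau)$. For the larger class, pure privacy forces constant error. We give an $(\varepsilon,\delta)$-private mechanism with error $O(\ln(eD/\varepsilon)/\ln(1/\tau))$, provided that $\varepsilon\le1$, $\delta\le1/n$, and both $D/\varepsilon$ and $\ln(n/\delta)$ are at most a small power of $1/\tau$. For $\delta\le n^{-2}$, this rate is optimal when $D/\varepsilon\ge\ln^3(4/\tau)$, and no power of $\tau$ is attainable even with one attribute and fixed $\varepsilon$. We also determine the optimal error, up to logarithmic and subpolynomial factors, for every sequence of bounds on how many cells the nodes reach. The mechanism takes exponential time.

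*Key words:* differential privacy, network statistics, exposure indices, low-sensitivity queries, minimax rates.

## 1. Introduction

Network statistics are usually published cell by cell, for every school, county or zip code. Friendships cross cell boundaries, so a well-connected person's label can affect a large share of the published numbers. If each number is protected separately, the privacy losses accumulate.

Rutter, Liu and Rahimian (2026) solve this problem for connectedness indices. They randomize every label once, compute all cells from the randomized labels, and correct the bias. They suggest that this labels-first approach should extend to many other statistics. They also caution that some statistics may resist privacy protection, and they propose diffusion indices and two-hop exposures for future work. Such indices respond nonlinearly to the labels around a person.

Some restriction is needed, since a cell whose value is decided by one hub cannot be published privately. The natural assumption is that no label moves a cell by more than $\tau$, and that the influences of all labels on a cell have a bounded sum. If the labels were drawn independently, such an index would fluctuate by only $O(\sqrt\tau)$. Labels-first attains this same error for connectedness, however many cells there are. Does small influence always make the number of cells harmless?

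We show that it does, in the sense of consistency, but at a much slower rate. Table 1 summarizes the results for the exposure indices of Section 3.

**Table 1.** Worst-case mean absolute error across cells. The last three rows concern depth two. The first three take $\varepsilon\le1$ fixed. The last two assume $0<\delta\le n^{-2}$ and the size condition of Theorem 8.

| Indices | Privacy | Error |
|---|---|---|
| Numerator and denominator of connectedness | pure | $O(\sqrt\tau)$ |
| All exposure indices | pure | $\Theta(1)$ |
| All exposure indices, $D=1$ | approximate | between $e^{-O(\sqrt{\ln(1/\tau)})}$ and $O(1/\ln(1/\tau))$ |
| All exposure indices, $\ln^3(4/\tau)\le D/\varepsilon\le\tau^{-1/50}$ | approximate | $\Theta\big(\ln(D/\varepsilon)/\ln(1/\tau)\big)$ |

Our mechanism works *hubs first*. It sorts nodes by their *reach*, the effective number of cells they affect. It replaces the labels of the farthest-reaching block by synthetic labels that reproduce the index when combined with the remaining true labels. It then moves to the next block. A replaced label is never read again, so it incurs no further privacy loss.

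Each boundary between blocks costs some accuracy. The cost is small when the boundary falls at a scale of reach that carries little influence. Our lower bound shows that this obstacle is real: if many consecutive scales all carry substantial influence, no mechanism is accurate for all such indices. Together, the two arguments identify one number, the *hub index*, that governs the optimal error. For a power law of reaches with exponent $\gamma>2$, smallest reach one and $\tau=1/m$, that error is $m^{-(2\gamma-4)/(2\gamma-3)+o(1)}$ under the conditions of Corollary 12.

These results concern what is possible in principle. The mechanism uses exhaustive search, its guarantee is for typical cells, and the hard indices are built from error-correcting codes.

Section 2 reviews related work and Section 3 gives definitions. Section 4 presents the mechanism and Section 5 the lower bounds. Section 6 treats a given reach sequence, and Section 7 concludes. Proofs are in Appendix A.

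## 2. Literature Review

We use the privacy model of Rutter et al. (2026), which strengthens the edge-adjacency of Blocki et al. (2013). Their accuracy theorems concern connectedness and regression slopes on networks of bounded degree. Hod et al. (2026) study disease transmission by fitting network models to private summary statistics, dividing the budget among those statistics.

The closest positive result is due to Dwork, Rothblum and Vadhan (2010). They answer arbitrary queries of sensitivity $\tau$ on $n$ records of $D$ bits with error $\tilde O(\tau\sqrt{nD}/\varepsilon)$. In our setting $n$ is the whole population, while $1/\tau$ is at most the size of a cell. Their bound is therefore informative only if $n\ll\tau^{-2}$. Likewise, Gaussian noise calibrated to the reaches is informative only if every reach is far below $\tau^{-2}$. Our mechanism allows $n$ and the reaches to be exponential in a power of $1/\tau$, although it controls average rather than maximum error.

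Each of our stages borrows their device of fitting a database to noisy answers on randomly sampled queries. We select the fit with the exponential mechanism (McSherry and Talwar, 2007), because the queries depend on labels that must still be protected. Hsu, Roth and Ullman (2013) protect queries in a different model. Individual privacy accounting (Feldman and Zrnic, 2021; Kaplan, Mansour and Stemmer, 2021) deletes records whose budget is spent, whereas we substitute for most of them. Our random choice of block boundaries is the shifting technique of Hochbaum and Maass (1985).

De (2012) showed that pure privacy forces linear error for some low-sensitivity queries. Theorem 9(a) adapts his packing argument, and we claim no novelty for it. Under approximate privacy, reconstruction attacks (Dinur and Nissim, 2003; Dwork and Yekhanin, 2008) give lower bounds for linear queries. At bounded total influence and fixed $\varepsilon$, those bounds cannot exceed order $\sqrt\tau$. We pass this barrier by combining the Hadamard attack with a stack of sparse parity-check codes of the kind introduced by Gallager (1962).

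## 3. Privacy and Exposure Indices

The node set $\mathcal V=\{1,\dots,n\}$, with $n\ge2$, is public. The edge set $\mathcal E$ and the labels $x=(x_j)$ are private. Each label lies in $\mathcal L=\{0,1\}^D$.

We write $\kappa=D/\varepsilon$. The letters $c,C$ denote positive absolute constants, and $c_\varepsilon,C_\varepsilon$ may depend on $\varepsilon$. All upper bounds assume $0<\varepsilon\le1$ and $0<\delta\le1/2$.

**Definition 1 (Edge-adjacent privacy).** Two labeled networks are edge-adjacent if they differ in at most one edge and in the label of at most one node. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-private if, for all such pairs and all events $S$,
$$\Pr[\mathcal M(\mathcal E,x)\in S]\le e^\varepsilon\Pr[\mathcal M(\mathcal E',x')\in S]+\delta.\tag{1}$$

A statistic $F(\mathcal E,x)\in\mathbb R^k$ has one coordinate per cell. The *mean absolute error* of a release $\hat F$ is $\mathbf E\,k^{-1}\sum_s|\hat F_s-F_s|$. A mechanism is *$\alpha$-accurate* if, on every input, the expected fraction of cells with error above $\alpha$ is at most $1/100$.

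**Definition 2 (Exposure index).** Fix $k$ public, disjoint cells, each with at least $m$ nodes, and a depth $t\ge1$. Let $v_0=i,v_1,\dots,v_t$ be simple random walk from $i$, which stays put at an isolated node. Let $\mu_i$ be the law of $((v_0,x_{v_0}),\dots,(v_t,x_{v_t}))$. An exposure index is
$$F_s(\mathcal E,x)=\frac1{|s|}\sum_{i\in s}\phi_i(\mu_i),$$
where each $\phi_i$ is a public $[0,1]$-valued function that is 1-Lipschitz in total variation distance.

With labels $a$ and $b$, the choices $\phi_i=\Pr(x_{v_0}=a,\,x_{v_1}=b)$ and $\phi_i=\Pr(x_{v_0}=a)$ give the numerator and denominator of cross-type connectedness. Any 1-Lipschitz adoption curve, applied to the share of infected friends or friends of friends, also qualifies. The function $\phi_i$ may depend on who is infected, as well as on how many are.

**Definition 3 (Influence and reach).** Let $\tau>0$ and $r\in[0,k]^n$. The pair $(\tau,r)$ *controls* a statistic $F$ at $\mathcal E$ if both of the following hold.

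1. There are numbers $c_{sj}\le\tau$ with $\sum_sc_{sj}\le\tau r_j$ such that changing $x_j$ never changes $F_s(\mathcal E,x)$ by more than $c_{sj}$.
2. For every $\mathcal E'$ that differs from $\mathcal E$ in one edge, the numbers $e_s=\max_x|F_s(\mathcal E,x)-F_s(\mathcal E',x)|$ satisfy $\sum_se_s\le\tau$.

We call $c_{sj}$ an influence and $r_j$ the reach of node $j$.

For an exposure index, let $c_{sj}(\mathcal E)$ be the probability that the walk from a uniformly random member of $s$ visits $j$. Put
$$\eta=\frac{2t}m,\qquad \tau(\mathcal E)=\max\Big\{\eta,\ \max_{s,j}c_{sj}(\mathcal E)\Big\},\qquad \lambda_j(\mathcal E)=\sum_sc_{sj}(\mathcal E).$$

**Lemma 4 (Sensitivities of an exposure index).** Changing $x_j$ changes $F_s$ by at most $c_{sj}$, and $\sum_jc_{sj}\le t+1$. Under a change of one edge, $\sum_se_s\le\eta$, the number $\tau(\mathcal E)$ moves by at most $\eta$, and the vector $(\lambda_j)$ moves by at most $2t\eta$ in $\ell_1$.

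The visit probabilities also explain the first row of Table 1. One randomized label moves the debiased numerator or denominator of Rutter et al., divided by the cell size, by at most $C_\varepsilon c_{sj}$. By the Efron–Stein inequality, the variance is at most $C_\varepsilon\sum_jc_{sj}^2=O(\tau)$. Their edge noise adds $O(1/m)$.

## 4. Differential Privacy for Nonlinear Indices: Replacing Hubs First

Let $x[U\leftarrow a]$ denote $x$ with its entries on $U$ replaced by $a$. The algorithm uses a cap $\alpha>0$, an oversampling factor $A\ge1$, and thresholds $u_0\ge1$, $u_{b+1}\ge2u_b$. Let $T$ be the first index with $u_T>k$.

---

**Algorithm 1 (Hubs-first release).** *Parameters:* $\varepsilon,\delta,\tau,r,(u_b),\alpha,A$.

1. Put $\Lambda=\ln(3/\delta)$. For $0\le b<T$, let
$$V_b=\{j:u_b\le r_j<u_{b+1}\},\qquad U_b=\{j\in V_b:r_j\ge\kappa u_b\}.$$
Overwrite every label in every $V_b\setminus U_b$ by zero.

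2. For $b=T-1,\dots,0$, skipping those with $U_b$ empty:

   (a) Draw $M_b=\lceil\max\{AD|U_b|,\ k\Lambda/u_b\}\rceil$ cells $s_{b,i}$ independently and uniformly.

   (b) Set $y_i=F_{s_{b,i}}(\mathcal E,x)+\mathcal N(0,\sigma_b^2)$, where $\sigma_b^2=400\tau^2M_bu_{b+1}\Lambda/(k\varepsilon^2)$.

   (c) Draw $a\in\mathcal L^{U_b}$ with probability proportional to $e^{-\beta_bQ(a)}$, where
   $$\beta_b=\frac{\varepsilon k}{36\tau u_b},\qquad Q(a)=\frac1{M_b}\sum_i\min\big\{\alpha,\ |F_{s_{b,i}}(\mathcal E,x[U_b\leftarrow a])-y_i|\big\}.$$

   (d) Replace $x$ by $x[U_b\leftarrow a]$.

3. Release $F(\mathcal E,x)+\mathcal N(0,\sigma_*^2I_k)$, where $\sigma_*^2=400\tau^2u_0\Lambda/\varepsilon^2$.

---

Step 2(b) protects the block being replaced. The noise is affordable because few cells are measured. Step 2(c) does not read that block's true labels, and its randomness protects the edges and the labels of smaller reach. A node's privacy losses form a geometric series across stages, so the budget need not be divided among them.

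**Theorem 5 (Privacy guarantee of Algorithm 1).** If $(\tau,r)$ controls $F$ at $\mathcal E$, then Algorithm 1 satisfies (1) for every $x$ and every $(\mathcal E',x')$ edge-adjacent to $(\mathcal E,x)$.

We measure accuracy in the metric $d_\alpha(f,f')=k^{-1}\sum_s\min\{\alpha,|f_s-f'_s|\}$.

**Proposition 6 (Error of Algorithm 1).** If $(\tau,r)$ controls $F$ at $\mathcal E$, then for every $x$,
$$\begin{aligned}\mathbf E\,d_\alpha(\hat F,F)\le{}&\frac{72\tau}k\sum_{b<T}\sum_{j\in V_b}\min\{r_j,\kappa u_b\}+\frac{2T\alpha}A\\&+\frac{C\tau\Lambda}\varepsilon\Bigg(\sqrt{u_0}+\sum_{b<T}\bigg(\sqrt{\frac{AD|V_b|u_{b+1}}k}+\sqrt{\frac{u_{b+1}}{u_b}}\bigg)\Bigg).\end{aligned}\tag{2}$$

### 4.1. Consistency without degree bounds

The first term of (2) charges mainly the nodes just above a threshold. If thresholds are widely spaced and randomly shifted, those nodes carry a small share of the total influence.

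**Corollary 7 (Bounded total influence).** Let $F$ take values in $[0,1]^k$ and be controlled at $\mathcal E$ by $(\tau,r)$, with $\tau\le1/16$. Put $I=(\tau/k)\sum_{j:r_j\ge1}r_j$. Run Algorithm 1 with $\alpha=1$, $A=\tau^{-1/4}$ and $u_b=A^{b+\theta}$, where $\theta$ is uniform on $[0,1)$, and clip the output to $[0,1]^k$. The mean absolute error is at most
$$288\,I\,\frac{\ln(e\kappa)}{\ln(1/\tau)}+C(1+\sqrt I)\,\kappa\Lambda\ln(2k)\,\tau^{1/4}.$$

For an exposure index, $\tau$ and $r$ depend on the private edges. Lemma 4 lets us estimate them privately, so the next theorem needs no public information about the network.

**Theorem 8 (Consistency for all exposure indices).** Let $F$ be an exposure index of depth $t$, and let $0<\varepsilon\le1$ and $0<\delta\le1/n$. There is a mechanism that is $(\varepsilon,\delta)$-private on all labeled networks and has mean absolute error at most
$$C\,t\,\frac{\ln(eD/\varepsilon)}{\ln(1/\tau)}$$
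on every labeled network for which $\tau=\tau(\mathcal E)$ satisfies $t\kappa\ln(8n/\delta)\le\tau^{-1/20}$.

## 5. Lower Bounds for Two-Hop Exposures

The next theorem applies even to mechanisms that know the edges and protect only the labels.

**Theorem 9 (The cost of nonlinearity).** Let $m$ be sufficiently large. In each case below, there are a network on $n$ nodes with cells of size $m$ and a depth-two exposure index with $\tau(\mathcal E)=4/m$ such that every $(\varepsilon,\delta)$-private mechanism has, for some labeling, mean absolute error at least:

- **(a)** $c_\varepsilon$, if $\delta=0$;
- **(b)** $\exp(-C_\varepsilon\sqrt{\ln m})$, if $\delta\le n^{-2}$;
- **(c)** $c\ln(D/\varepsilon)/\ln m$, if $\delta\le n^{-2}$, $\varepsilon\le1$ and $\ln^3m\le D/\varepsilon\le m$.

Cases (a) and (b) hold for every $D\ge1$ and $\varepsilon>0$, with $n\le m^{C_\varepsilon}$. In case (c), $\ln n\le C(D+\ln m)$.

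When $\delta=n^{-2}$ and $D/\varepsilon\le m^{1/50}$, the networks in (c) satisfy the size condition of Theorem 8 for large $m$. The two bounds then agree up to a constant factor.

The construction starts from a hidden vector $z$ with $q^2$ entries, where $q\approx m$. Signed sums of its entries, divided by $q$, cannot be released with small constant error. But each entry has influence about $1/q$, so the total influence is about $q$, which is far too large.

We therefore label the hubs with sparse parity checks of $z$, arranged in $L$ layers whose sizes grow geometrically from about $q$ to about $q^2$. The smallest layer detects a few changes to $z$, and larger layers detect many. After clipping, the same signed sums become Lipschitz functions of the hub labels, with total influence proportional to $L$. Changing one entry of $z$ changes few labels, so a private release would still have to hide $z$.

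## 6. Optimal Accuracy for a Given Reach Sequence

We now fix public bounds $(\tau,r)$. Let $N(u)$ be the number of nodes with reach at least $u$. The quantity $uN(u)/k$ measures, in units of $\tau$, the influence per cell available at scale $u$.

**Definition 10 (Hub index).** The hub index $\Psi$ is the supremum of the numbers $R\ge1$ for which some $v\ge R$ satisfies
$$\frac{uN(u)}k\ge R\qquad\text{for every }u\in[v,Rv].\tag{3}$$
If there is no such $R$, then $\Psi=1$.

On logarithmic axes, (3) says that a square of side $\ln R$ fits under the curve $uN(u)/k$. Since (3) forces $Rv\le k$, we have $\Psi\le\sqrt k$.

**Theorem 11 (The hub index determines the error).** Consider the statistics controlled by $(\tau,r)$ at every edge set.

- **(a)** For $0<\varepsilon\le1$ and $0<\delta\le1/2$, each of them has an $(\varepsilon,\delta)$-private, $\alpha$-accurate mechanism with
$$\alpha=C\,\tau\Psi\cdot\frac D\varepsilon\ln(3/\delta)\ln^{3/2}(2k).$$
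- **(b)** For any $\varepsilon>0$, if $\Psi\ge C_\varepsilon$ and $\delta\le\Psi^{-2}$, one of them has no $(\varepsilon,\delta)$-private, $\alpha$-accurate mechanism with
$$\alpha=\tau\Psi\cdot\exp(-C_\varepsilon\ln^{2/3}\Psi).$$

If all nodes have the same reach $r_0\ge1$ and $\tau nr_0/k=1$ with $\tau\le1$, then $\tau\Psi=\min\{\tau\sqrt{r_0},\sqrt\tau\}$. The error follows the usual composition bound until it reaches $\sqrt\tau$, and then stops growing. The slow rates of Section 5 thus require both nonlinearity and unequal reach.

**Corollary 12 (Power-law reach).** Fix $\gamma>2$, $D$ and $\varepsilon\le1$. Let $\tau=1/m$, $r_0\ge1$, $n=km/r_0$ and
$$r_j=\min\{k,\ r_0(n/j)^{1/(\gamma-1)}\}.$$
Suppose that $m^2r_0\le k\le1/\delta\le m^{O(1)}$. As $m\to\infty$, the best $\alpha$ attainable for all statistics in Theorem 11 is
$$m^{-1+o(1)}\big(m\min\{r_0,m\}^{\gamma-2}\big)^{1/(2\gamma-3)}.$$

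For $r_0=1$ this is $m^{-(2\gamma-4)/(2\gamma-3)+o(1)}$, so the root-$m$ rate of labels-first is unattainable when $\gamma<5/2$. For every $r_0\ge m$ it is $m^{-(\gamma-2)/(2\gamma-3)+o(1)}$.

## 7. Discussion

Small influence suffices for consistent release across very many cells, but the attainable rate depends on the whole distribution of reach. A curator who wants more accuracy than the hub index allows must use some property of the index beyond these sensitivity bounds, as Rutter et al. do for connectedness.

Three questions remain open. First, our bounds on the worst-case rate do not match for one attribute and fixed $\varepsilon$. They show that the error tends to zero more slowly than every power of $\tau$. Second, we do not know whether the guarantees extend to the worst cell. Third, we do not know whether standard epidemic or threshold models are as hard as our examples, or whether they admit an efficient version of Algorithm 1.

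## Appendix A. Proofs

### A.1. Proof of Lemma 4: Sensitivities of an exposure index

Changing $x_j$ alters the labeled walk only when the walk visits $j$. A walk visits at most $t+1$ nodes. This proves the claims about labels.

For an edge change, let $P$ and $d_i$ be the transition matrix and degrees of the network that contains the edge. Couple the walks in the two networks so that they agree until this edge is crossed. Let $\pi_i$ be the probability of a crossing within $t$ steps from $i$. For either endpoint $w$ of the edge and any time $a$, reversibility gives
$$\sum_i\frac{P^a_{iw}}{d_w}=\sum_{i:d_i>0}\frac{P^a_{wi}}{d_i}\le1.$$
Summing over both endpoints and $0\le a<t$ yields $\sum_i\pi_i\le2t$.

The law $\mu_i$ moves by at most $\pi_i$ in total variation. The cells are disjoint and have size at least $m$, so $\sum_se_s\le\eta$, and each $c_{sj}$ moves by at most $\eta$. When the walks separate, their visited sets differ in at most $2t$ nodes. This gives the bound on $(\lambda_j)$. ∎

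### A.2. Proof of Theorem 5: Privacy guarantee

Let the inputs differ at most at node $j$ and in one edge, with $e_s=0$ if the edges agree. We prove (1) for the whole transcript of sampled cells, noisy answers, synthetic labels and output. Define
$$\Delta_s(u)=e_s+c_{sj}\mathbf 1\{r_j<u\}\le2\tau.$$
Given a common earlier transcript, the values of $F_s$ used by the two runs differ by at most:

- $\Delta_s(u_{b+1})$ in step 2(b);
- $\Delta_s(u_b)$ in step 2(c), for every candidate $a$;
- $\Delta_s(u_0)$ in step 3.

In each case, labels with reach at or above the stated threshold have been overwritten. Because the thresholds at least double,
$$\sum_b\frac{\sum_s\Delta_s(u_b)}{\tau u_b}\le\sum_b\frac1{u_b}+\sum_{b:u_b>r_j}\frac{r_j}{u_b}\le4.$$

Summing over the stages that are run, put
$$X=\sum_b\frac k{\tau u_bM_b}\sum_i\Delta_{s_{b,i}}(u_b),\qquad X'=\sum_b\frac k{\tau u_{b+1}M_b}\sum_i\Delta_{s_{b,i}}(u_{b+1}).$$
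Each is a sum of independent terms in $[0,2/\Lambda]$ and has mean at most 4. Hence $\mathbf Ee^{\Lambda X/2}\le e^{2(e-1)\Lambda}$ and $\Pr(X>9)\le e^{-\Lambda}$. The same holds for $X'$. The sampled cells do not depend on the data, so we may condition on a sample with $X,X'\le9$.

Consider the log-likelihood ratio of the transcript. Each draw in step 2(c) contributes at most $2\beta_b$ times the largest change in $Q$. These contributions total at most $2\varepsilon X/36\le\varepsilon/2$.

For the Gaussian steps, use $\Delta_s^2\le2\tau\Delta_s$ and $\sum_s\Delta_s(u_0)\le2\tau u_0$. On every transcript, the squared mean shifts divided by their variances sum to at most
$$\frac{\varepsilon^2(2X'+4)}{400\Lambda}\le\frac{22\varepsilon^2}{400\Lambda}=:V.$$
The Gaussian contribution is therefore at most $V/2$ plus a martingale with conditionally Gaussian increments of total variance at most $V$. It exceeds $V/2+\sqrt{2V\Lambda}<\varepsilon/2$ with probability at most $e^{-\Lambda}$.

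The log-likelihood ratio is thus at most $\varepsilon$, except with probability $3e^{-\Lambda}=\delta$. This implies (1). ∎

### A.3. Proof of Proposition 6: Error of Algorithm 1

We bound the change in $F$ at each step and apply the triangle inequality. Zeroing label $j$ costs at most $\tau r_j/k$. Step 3 costs at most $\sigma_*$ in expectation.

Condition on the labeling $x$ at the start of stage $b$. Let $d(a)$ be the $d_\alpha$-distance between $F(\mathcal E,x[U_b\leftarrow a])$ and $F(\mathcal E,x)$. Let $\hat d(a)$ be the corresponding average over the sampled cells. Let $\nu$ be the average absolute noise in step 2(b), so that $\mathbf E\nu\le\sigma_b$.

The current labels have score at most $\nu$, and $\hat d(a)\le Q(a)+\nu$ for every $a$. The distribution in step 2(c) has entropy at most $D|U_b|$, so its expected score is at most $\min Q+D|U_b|/\beta_b$. For the selected $a$, this gives
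$$\mathbf E\,\hat d(a)\le2\sigma_b+D|U_b|/\beta_b.$$

Any random variable $Y\in[0,1]$ satisfies $\mathbf Ee^{-Y}\le e^{-\mathbf EY/2}$. Hence, for each fixed $a$,
$$\mathbf E\exp\Big(\frac{M_b}\alpha\Big(\frac{d(a)}2-\hat d(a)\Big)\Big)\le1.$$
Summing over the $2^{D|U_b|}$ candidates and applying Jensen's inequality gives
$$\mathbf E\max_a\Big(\frac{d(a)}2-\hat d(a)\Big)\le\frac{\alpha D|U_b|}{M_b}\le\frac\alpha A.$$
Stage $b$ therefore costs at most
$$4\sigma_b+\frac{72\tau\kappa u_b|U_b|}k+\frac{2\alpha}A$$
in expectation. Substituting $M_b\le2AD|V_b|+2k\Lambda/u_b$ into $\sigma_b$ and summing gives (2). ∎

### A.4. Proofs of Corollary 7 and Theorem 8: Consistency

*Proof of Corollary 7.* If $j\in V_b$, then $\log_A(r_j/u_b)$ is the fractional part of $\log_Ar_j-\theta$. This fractional part is uniform, and
$$\int_0^1\min\{1,\kappa A^{-y}\}\,dy\le\frac{1+\ln\kappa}{\ln A}.$$
The first term of (2) thus has mean at most $288I\ln(e\kappa)/\ln(1/\tau)$. For the other terms, use $T\le1+\log_2k$, $u_0\le A$, $u_{b+1}/u_b=A$ and $|V_b|u_{b+1}/k\le AI/\tau$. The absolute error after clipping is at most the error capped at 1. ∎

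*Proof of Theorem 8.* By Lemma 4, the vector $(\tau(\mathcal E),\lambda_1,\dots,\lambda_n)$ has $\ell_1$-sensitivity at most $3t\eta$. Add independent Laplace noise of scale $6t\eta/\varepsilon$ to obtain $(\tilde\tau,\tilde\lambda)$. This step is $(\varepsilon/2,0)$-private.

Put $\Lambda_0=\ln(8n/\delta)$ and $\xi=6t\eta\Lambda_0/\varepsilon$. Let $\hat\tau=\max\{4\xi,\tilde\tau+\xi\}$, and let $\hat r_j$ be $(\tilde\lambda_j+\xi)/\hat\tau$ clipped to $[0,k]$. If $\hat\tau>1/16$, release zeros. Otherwise run the mechanism of Corollary 7 with $(\hat\tau,\hat r)$ and privacy parameters $(\varepsilon/2,\delta/2)$.

Except with probability $\delta/4$, every Laplace variable has absolute value at most $\xi$. On this event $(\hat\tau,\hat r)$ controls $F$ at $\mathcal E$, so Theorem 5 applies conditionally on the estimates. Integrating over the estimates gives (1) on every network.

For accuracy, the size condition gives $\tau\le3^{-20}$. On the same event,
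$$\hat\tau\le\tau+4\xi\le25\tau^{19/20}\le\sqrt\tau\le1/16.$$
If $\hat r_j\ge1$, then $\lambda_j\ge\hat\tau\hat r_j-2\xi\ge\hat\tau\hat r_j/2$. Hence $I\le2(t+1)$, and the first term in Corollary 7 has the claimed order. Since $k\le n$, the second term is at most
$$C\sqrt t\,\kappa\Lambda_0^2\hat\tau^{1/4}\le C\tau^{1/8}.$$
The exceptional event adds at most $\delta\le1/n\le\tau$. ∎

### A.5. The layered instance

Identify $\mathcal L$ with $\mathbb F_2^D$. Let $|v|$ count the nonzero entries of $v$, and let $|z-z'|$ denote Hamming distance. We use McShane's (1934) theorem that a real 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension to the whole space. Clipping the extension preserves its original range.

**Lemma A.1 (Sparse checks).** Let $K,d,w,p,h$ be positive integers with $w\ge p$ and $h\ge24pd(4K)^{4/p}$. There is a matrix $H\in\mathbb F_2^{h\times K}$, with at most $w$ ones per column, such that
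$$|Hv|\ge\tfrac14\min\{w|v|,\ pd\}\qquad\text{for all }v\in\mathcal L^K\text{ with }|v|\le d.$$

*Proof.* Let each column be the sum of $w$ independent uniform unit vectors. Fix a binary $v$ of weight $i\in[1,d]$, and put $a=\min\{wi,pd\}\ge pi$. Then $Hv$ is the endpoint of a random walk of $wi$ steps on $\mathbb F_2^h$.

Suppose that $|Hv|<a/2$. Each of the last $a$ steps then starts at weight at most $3pd/2$, and at least $a/4$ of them decrease the weight. From such a weight, a decrease has conditional probability at most $3pd/(2h)$. A union bound over the set of decreasing steps gives
$$\Pr(|Hv|<a/2)\le2^a\Big(\frac{3pd}{2h}\Big)^{a/4}=\Big(\frac{24pd}h\Big)^{a/4}\le(4K)^{-i}.$$
Since $\sum_{i\ge1}K^i(4K)^{-i}<1$, some $H$ has $|Hv|\ge\frac12\min\{w|v|,pd\}$ for all binary $v$ of weight at most $d$.

Now let $v\in\mathcal L^K$. By averaging, some linear functional on $\mathbb F_2^D$ is nonzero on at least half of the nonzero entries of $v$. Applying it entrywise gives a binary $v'$ with $|v|/2\le|v'|\le|v|$ and $|Hv|\ge|Hv'|$. ∎

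Let $q$ and $J$ be powers of two. Let $W$ and $W'$ be Sylvester's Hadamard matrices of orders $q^2$ and $J$. For $z\in[J]^{q^2}$ and each of the $k_0=q^2J$ pairs $s=(s_1,s_2)$, put
$$S_s(z)=\sum_{i=1}^{q^2}W_{s_1,i}W'_{s_2,z_i}.$$
Let $f_s(z)$ be $S_s(z)/q$ clipped to $[-1,1]$. Then
$$|f_s(z)-f_s(z')|\le2\min\{1,|z-z'|/q\}.\tag{4}$$

**Lemma A.2 (Reconstruction).** Let $y$ be the output of a mechanism that is $(\varepsilon',\delta')$-private with respect to one entry of $z$. Suppose that $J\ge100e^{\varepsilon'}$ and $q^2\delta'\le1/100$. Then, for independent uniform $z$ and $s$,
$$\Pr\big(|y_s-f_s(z)|>1/100\big)>1/25.$$

*Proof.* Put
$$\chi_{i,v}=\frac1{k_0}\sum_s\operatorname{sign}(y_s)W_{s_1,i}W'_{s_2,v},$$
with $\operatorname{sign}(0)=1$. Orthogonality gives $\sum_{i,v}\chi_{i,v}^2=1$. Compare the mechanism with a run in which $z_i$ is replaced by an independent uniform value. Privacy gives
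$$\mathbf E\chi_{i,z_i}^2\le\frac{e^{\varepsilon'}}J\,\mathbf E\sum_v\chi_{i,v}^2+\delta'.$$
Sum over $i$ and apply Cauchy–Schwarz:
$$\mathbf E[\operatorname{sign}(y_s)S_s]=\mathbf E\sum_i\chi_{i,z_i}\le q\sqrt{e^{\varepsilon'}/J+q^2\delta'}<0.142\,q.$$

Suppose that the conclusion fails. By orthogonality, $\mathbf ES_s^2=q^2$. Unless $s_2$ indexes the constant row of $W'$, the variable $S_s$ is a sum of $q^2$ independent uniform signs. Its fourth moment is then at most $3q^4$, so Hölder's inequality gives $\mathbf E_z|S_s|\ge q/\sqrt3$.

If an estimate has error at most $1/100$ and the wrong sign, then $|S_s|\le q/100$. Bounding the inaccurate estimates by Cauchy–Schwarz, we obtain
$$\mathbf E[\operatorname{sign}(y_s)S_s]\ge\frac{0.99\,q}{\sqrt3}-\frac q{50}-\frac{2q}5>0.15\,q.$$
This is a contradiction. ∎

Now fix $\varepsilon>0$, a power of two $q$, and positive integers $p,w,g,L$ with
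$$g\ge2,\qquad p\le w\le pg,\qquad g^L\ge2q.$$
Put $B=2wL$, and let $J$ be the least power of two that is at least $100e^{\varepsilon B}$. Define
$$K=q^2\Big\lceil\frac J{2^D-1}\Big\rceil,\qquad\Gamma=\lceil(4K)^{4/p}\rceil,\qquad h_\ell=24p\Gamma qg^\ell,\qquad\zeta=\frac w{96pg\Gamma}.$$
Take $L$ layers of hubs, with $h_\ell$ hubs in layer $\ell$. Give their labelings $x=(x^1,\dots,x^L)$ the metric
$$\operatorname{dist}(x,\bar x)=\sum_{\ell=1}^L\frac{|x^\ell-\bar x^\ell|}{h_\ell}.$$

**Lemma A.3 (Layered instance).** There are $k_0=q^2J$ functions $\Phi_s$, with values in $[0,\zeta]$ and 1-Lipschitz for $\operatorname{dist}$, and a distribution on labelings, with the following property. Every mechanism that is $(\varepsilon,\delta)$-private with respect to one label, with $\delta\le1/(Bk_0)$, errs by more than $\zeta/200$ on an expected fraction greater than $1/25$ of the functions.

*Proof.* Represent the $J$ values by distinct strings of length $\lceil J/(2^D-1)\rceil$ over $\mathcal L$, each with one nonzero entry. Concatenation gives a map $\iota:[J]^{q^2}\to\mathcal L^K$ with
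$$|z-z'|\le|\iota(z)-\iota(z')|\le2|z-z'|.$$
Let $H_\ell$ be given by Lemma A.1 with $d=qg^\ell$ and $h=h_\ell$. Encode $z$ as
$$x(z)=(H_1\iota(z),\dots,H_L\iota(z)).$$

Take $z\ne z'$ and put $v=\iota(z)-\iota(z')$. Since $|v|\le2q^2\le qg^L$, there is a least $\ell\in\{1,\dots,L\}$ with $|v|\le qg^\ell$. For this layer,
$$|v|\ge qg^{\ell-1}\min\{1,|z-z'|/q\}.$$
Also $pqg^\ell\ge wqg^{\ell-1}$. Lemma A.1 therefore gives
$$\operatorname{dist}(x(z),x(z'))\ge\frac{|H_\ell v|}{h_\ell}\ge\zeta\min\{1,|z-z'|/q\}.$$
By (4), $\Phi_s(x(z))=\zeta(1+f_s(z))/2$ is well defined and 1-Lipschitz on the encoded labelings. Extend it to all labelings.

Changing one entry of $z$ changes at most $B$ labels. By group privacy, a mechanism run on $x(z)$ is $(\varepsilon B,\ Be^{\varepsilon B}\delta)$-private in $z$. Since $k_0\ge100q^2e^{\varepsilon B}$, both hypotheses of Lemma A.2 hold. Take $z$ uniform. ∎

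### A.6. Proof of Theorem 9: The cost of nonlinearity

*The network.* Suppose we have $L$ layers, each with at least $m$ hubs, and $[0,1]$-valued functions $\Phi_s$ that are 1-Lipschitz for $\operatorname{dist}$. Create one cell of $m$ new nodes for each function. Join each cell member to $L$ intermediaries of its own, and join its $\ell$th intermediary to every hub in layer $\ell$. Every $c_{sj}$ is at most $1/m$, so $\tau(\mathcal E)=4/m$.

Give all non-hubs the label zero. For two hub labelings, the laws $\mu_i$ of a cell member are at total variation distance
$$\sum_\ell\frac{|x^\ell-\bar x^\ell|}{L(h_\ell+1)}\ge\frac{\operatorname{dist}(x,\bar x)}{2L}.$$
For $i\in s$, set $\phi_i=\Phi_s/(2L)$ on these laws and extend. This gives an exposure index with $F_s=\Phi_s/(2L)$ on these inputs.

*(a)* Let $J=\lceil16e^{4\varepsilon}\rceil$. A Hamming ball of radius $m/2$ in $[J]^m$ has at most $2^mJ^{m/2}$ points. Greedy selection therefore gives at least $(2e^{2\varepsilon})^m$ words at pairwise distance greater than $m/2$. Write each letter as a binary unit vector. This gives labelings of a single layer of $mJ$ hubs, any two of which differ in more than $m$ and at most $2m$ places.

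On these labelings, put $\Phi_s(x)=x_s/J$ for $s\le mJ$. These functions are 1-Lipschitz and can be extended. The resulting index vectors differ pairwise by more than $1/(2J^2)$ on average over cells.

If the mean absolute error were always at most $1/(8J^2)$, Markov's inequality would let us identify the labeling with probability at least $1/2$. By group privacy, one fixed input would then produce each of the disjoint identification events with probability at least $e^{-2\varepsilon m}/2$. These probabilities sum to at least $2^{m-1}>1$, a contradiction.

For (b) and (c), let $q$ be the least power of two that is at least $m$, and use Lemma A.3. We have $k_0\le n$ and $B\le\sum_\ell h_\ell\le n$, so $\delta\le n^{-2}$ suffices. On some labeling, the mean absolute error is at least $\zeta/(10^4L)$.

*(b)* Take $p=w=L=\lceil\sqrt{\ln m}\rceil$ and $g=\lceil(2q)^{1/L}\rceil$. Then $B\le C\ln m$, so $J$ and $K$ are at most $m^{C_\varepsilon}$. It follows that $g\Gamma\le\exp(C_\varepsilon\sqrt{\ln m})$ and $n\le m^{C_\varepsilon}$. This gives the claim.

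*(c)* Take
$$p=\lceil\ln m\rceil,\qquad g=\lceil\kappa^{1/3}\rceil,\qquad w=pg,\qquad L=\Big\lceil\frac{\ln(2q)}{\ln g}\Big\rceil\le\frac{C\ln m}{\ln\kappa}.$$
Since $\ln^2m\le\kappa^{2/3}$, we have $B\le C\kappa/\ln\kappa\le\kappa/2$ for large $m$. Hence $J\le200e^{D/2}$, $K\le400q^2$ and $\Gamma\le C$. Therefore $\zeta\ge c$, and the error is at least $c\ln\kappa/\ln m$. Counting nodes gives $n\le e^{D/2}m^C$. ∎

### A.7. Proof of Theorem 11: The hub index

*(a)* Put $R=2\Psi$. By the definition of $\Psi$, every interval $[v,Rv]$ with $v\ge R$ contains a point $u$ with $uN(u)<Rk$. Choose such points
$$u_0\in[R,R^2],\qquad u_{b+1}\in[2u_b,2Ru_b].$$
Then $T\le\log_2k$ and $|V_b|u_b<Rk$.

Take $A=800(T+1)$. The three terms of (2) are at most
$$72\tau\kappa RT,\qquad\frac\alpha{400},\qquad\frac{C\tau\Lambda R\sqrt D\,(T+1)^{3/2}}\varepsilon.$$
For the stated $\alpha$, their sum is at most $\alpha/100$. The fraction of cells with error above $\alpha$ is at most $d_\alpha(\hat F,F)/\alpha$, so the mechanism is $\alpha$-accurate. Theorem 5 gives privacy.

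*(b)* Choose $R\in[\Psi/2,\Psi]$ and $v\ge R$ satisfying (3). In Lemma A.3, take
$$p=w=L=\lceil\ln^{1/3}R\rceil,\qquad g=\lceil(2R)^{1/L}\rceil.$$
For every $q\le R$, the numbers $B,J,g,\Gamma$ and $1/\zeta$ are at most $\exp(C_\varepsilon\ln^{2/3}R)$, and $g^L\le2^{L+1}R$. After increasing $C_\varepsilon$, we can therefore choose a power of two $q\ge R\exp(-C_\varepsilon\ln^{2/3}R)$ with
$$2q\le R,\qquad 2h_L\le R^2,\qquad Bk_0\le R^2.$$
In particular, $\delta\le1/(Bk_0)$.

Since $k_0\le R^2\le Rv\le k$, we can form $Z=\lfloor k/(Rv)\rfloor$ disjoint groups of $k_0\lfloor Rv/k_0\rfloor$ cells each. They contain at least $k/4$ cells in total.

There are $N(v)\ge ZR^2$ nodes of reach at least $v$. Deal them to the groups in rotation, in decreasing order of reach. For $i\le R^2$, the $i$th node of a group has rank at most $ik/(Rv)$. Applying (3) at $u=\min\{Rv,R^2v/i\}$ shows that its reach is at least $Rv\min\{1,R/i\}$.

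Within each group, fill layers $1,\dots,L$ in this order. A node in layer $\ell$ has $i\le2h_\ell$, so its reach is at least $Rvq/h_\ell$. Assign the functions $\tau q\Phi_s$ of these layers to the group's cells, each equally often. Give all remaining cells the value zero.

A node in layer $\ell$ has influence at most $\tau q/h_\ell\le\tau$ on at most $Rv$ cells. The edges have no influence. Thus $(\tau,r)$ controls this statistic.

Draw the labels of the groups independently from the distribution of Lemma A.3. That lemma applies to each copy of the $k_0$ functions. The expected fraction of all cells with error above $\tau q\zeta/200$ therefore exceeds $\frac14\cdot\frac1{25}=\frac1{100}$. Finally,
$$\frac{q\zeta}{200}\ge\Psi\exp(-C_\varepsilon\ln^{2/3}\Psi).\qquad∎$$

### A.8. Proof of Corollary 12: Power-law reach

Put $\Psi_0=(m\min\{r_0,m\}^{\gamma-2})^{1/(2\gamma-3)}\le m$. For every $u>0$,
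$$\frac{uN(u)}k\le m\min\big\{u/r_0,\ (u/r_0)^{2-\gamma}\big\}.\tag{5}$$
If $R$ and $v\ge R$ satisfy (3), then (5) at $u=v$ gives $v\ge R\max\{1,r_0/m\}$. Applying (5) at $u=Rv$ then gives $R\le\Psi_0$.

Conversely, take $R=\Psi_0/2$ and $v=R\max\{1,r_0/m\}$, so that $Rv\le k$. Let $u\in[v,Rv]$. If $u\le r_0$, then $uN(u)/k=mu/r_0\ge R$. If $u>r_0$, then $N(u)$ is the integer part of a number that is at least $2Rk/u\ge2$, so again $uN(u)/k\ge R$.

Hence $\Psi_0/2\le\Psi\le\Psi_0$. Since $\delta\le1/k\le\Psi^{-2}$, both parts of Theorem 11 apply, and their remaining factors are $m^{o(1)}$. ∎
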